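# Multicoloured Hardcore Model: A Sharp Threshold on Triangle-Free Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multicoloured hardcore model gives a proper partial $K$-colouring of a graph a weight $\lambda$ for each coloured vertex. One colour gives the hardcore model, and $\lambda\to\infty$ gives proper colourings. We show that, on triangle-free graphs of large maximum degree $\Delta\ge K$, its computational threshold is asymptotically the line
$$K+e/\lambda=\Delta .$$

Fix $\eta>0$ and let $\Delta$ be large. If $K+e/\lambda\ge(1+\eta)\Delta$, then a decentralised Glauber dynamics on $n$ vertices mixes in time $O_\eta(\log(n\Delta))$. This also holds on graphs with few triangles, and on all graphs when $K\le\Delta/7$. If instead $K+e/\lambda\le(1-\eta)\Delta$ and $e/\lambda\ge\eta\Delta$, then the partition function is hard to approximate on triangle-free graphs, unless $\mathsf{NP}=\mathsf{RP}$.

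In the fast-mixing regime, queues served by the dynamics below their service rates have equilibrium means bounded independently of the size of the network.

*Keywords:* mixing time, hardcore model, proper colourings, computational threshold, queueing

*MSC 2020 subject classifications:* 60J27, 60K25, 68Q17, 82B20

## 1 Introduction and Main Results

Suppose that the vertices of a graph share $K$ channels, or *colours*. Each vertex holds at most one colour, and neighbours may not hold the same one. The natural Gibbs measure on such allocations goes back to Runnels and Lebowitz [RL74]. Olesker-Taylor [OT24] proposed these allocations as a model for decentralised access to fibreoptic and wireless networks. He asked how aggressively the vertices may request colours before fast mixing is lost.

Let $\Delta$ be the maximum degree and $\lambda$ the weight of a coloured vertex. Two extreme cases are understood.

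- For $K=1$, the *hardcore model*, the threshold is $\lambda\approx e/\Delta$ [Wei06, Sly10].
- For $\lambda=\infty$, *proper colourings*, the threshold is $K\approx\Delta$ [GŠV15, BCF+26].

We show that, on triangle-free graphs, these are the two ends of a straight line in the coordinates $(K,e/\lambda)$. The critical weight is asymptotically $e/(\Delta-K)$. General results for the hardcore model reach only $e/(\Delta+K)$.

### A Glauber Dynamics

Let $G=(V,E)$ be a graph with $n$ vertices, let $K\in\mathbb N$ and let $\lambda>0$.

**Definition A.1 (Model).** A configuration $\omega\in\{0,1,\dots,K\}^V$ is *proper* if no two neighbours share a non-zero value. A vertex $v$ is *active* if $\omega_v\neq0$, and $|\omega|$ is the number of active vertices. On the set $\Omega$ of proper configurations, let
$$\pi(\omega):=\lambda^{|\omega|}/Z_G\quad\text{where}\quad Z_G:=\textstyle\sum_{\omega\in\Omega}\lambda^{|\omega|}.$$

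**Definition A.2 (Dynamics).** The *blind Glauber dynamics* is the following continuous-time chain on $\Omega$.

- An inactive vertex requests a uniformly random colour at rate $K\lambda$. It receives that colour unless a neighbour holds it.
- An active vertex releases its colour at rate $1$.

The chain is reversible with respect to $\pi$. Its *mixing time* $t_{\rm mix}(\varepsilon)$ is the first time at which its law is within total-variation distance $\varepsilon$ of $\pi$, from every initial state.

A vertex only ever learns whether its own request succeeded.

**Theorem A (Fast Mixing).** *For every $\eta\in(0,1)$, there exist $\delta,C,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$ and $1\le K\le\Delta$, and suppose that*
$$K+e/\lambda\ge(1+\eta)\Delta .$$
*Let $G$ have maximum degree at most $\Delta$, and suppose that one of the following holds:*

1. *every vertex of $G$ lies in at most $\delta\Delta^2$ triangles;*
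2. *$K\le\Delta/7$.*

*Then the blind Glauber dynamics has spectral gap at least $1/C$, and*
$$t_{\rm mix}(\varepsilon)\le C\log(n\Delta/\varepsilon)\quad\text{for all}\quad\varepsilon\in(0,1).$$

**Remark A (Why a Line).** The following heuristic is not used in the proofs. On a $\Delta$-regular tree, suppose that each colour has density $y/\Delta$. A single colour is a hardcore model on the proportion $1-yK/\Delta$ of vertices which the other colours leave free. This gives $ye^y\approx\lambda(\Delta-yK)$. The hardcore model becomes unstable at $y=1$, which is where $e\approx\lambda(\Delta-K)$. So, the colours stabilise one another by competing for vertices.

### B Hardness

On the other side of the line, no efficient algorithm approximates $Z_G$, unless $\mathsf{NP}=\mathsf{RP}$.

**Theorem B (Hardness).** *For every $\eta\in(0,1)$, there exists $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$, $K\ge1$ and $\lambda>0$ satisfy*
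$$K+e/\lambda\le(1-\eta)\Delta\quad\text{and}\quad e/\lambda\ge\eta\Delta .$$
*Unless $\mathsf{NP}=\mathsf{RP}$, there is a $c>0$ such that no randomised polynomial-time algorithm approximates $Z_G$ within a factor $e^{cn}$ on all triangle-free graphs of maximum degree at most $\Delta$.*

The two theorems locate the threshold. Below, FPRAS stands for fully polynomial randomised approximation scheme.

**Corollary B (Sharp Threshold).** *Fix $\alpha\in[0,1)$ and a rational $\beta>0$. Let $\Delta$ be sufficiently large, $K:=\max\{1,\lfloor\alpha\Delta\rfloor\}$ and $\lambda:=\beta/(\Delta-K)$. Consider graphs of maximum degree at most $\Delta$.*

- *If $\beta<e$, then $Z_G$ has an FPRAS on triangle-free graphs. If also $\alpha\le1/7$, it has one on all graphs.*
- *If $\beta>e$, then it has none, even on triangle-free graphs, unless $\mathsf{NP}=\mathsf{RP}$.*

We expect Theorem A to hold without either of conditions 1 and 2. We have not proved it for graphs with many triangles when $K>\Delta/7$. Our results also say nothing about small $\Delta$.

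### C Queueing Network

We use the queueing network of [OT24], driven by the blind Glauber dynamics.

**Definition C (Queues).** Customers join the queue $Q_v$ at vertex $v$ at rate $\nu_v>0$. A non-empty queue is served at rate $1$ whilst its vertex is active. The *equilibrium service rate* is $s_v:=\pi(\omega_v\ne0)$.

**Theorem C (Short Queues).** *Assume the hypotheses of Theorem A, and that $\nu_v<s_v$ for all $v\in V$. Then the network is positive recurrent. In equilibrium, for a constant $C$ depending only on $\eta$,*
$$\mathbb E[Q_v]\le\frac{C\,s_v}{s_v-\nu_v}\quad\text{for all}\quad v\in V.$$

The corresponding bound in [OT24] is of order $n\log n/(s_v-\nu_v)^2$.

## 2 Motivation and Related Work

### – Random Access with Several Channels

In the fibreoptic application, vertices are routes, colours are wavelengths, and two routes are adjacent when they share a link. Larger $\lambda$ means more requests, so the operator wants to know how large it can safely be.

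In [OT24], path coupling gives fast mixing when each colour is requested at rate below $1/\Delta$, in the regular case, and simulations suggest that $e/\Delta$ should suffice. The chain used there differs from ours: an active vertex also makes requests, and is deactivated if one fails. For $K\ge2$, that chain is not in general reversible with respect to $\pi$, and our theorems do not concern it. For one channel, queue lengths were bounded through mixing times in [JLNRW12].

### – Spin Systems and Computational Thresholds

The measure $\pi$ is also called the *anti-Widom–Rowlinson model*; see [RL74, PS20] for lattices. It is the hardcore model on the Cartesian product of $G$ with a $K$-clique, which has degree up to $\Delta+K-1$. So, the results of [Wei06, ALO20, CE22, CFYZ22] apply when $\lambda$ is below roughly $e/(\Delta+K)$.

For colourings and large $\Delta$, Yang [Yan26] proved rapid mixing above $(1+1/e)\Delta$ colours. Boban et al [BCF+26] then reached $(1+\eta)\Delta$ on all graphs, also for list colourings. They report an announcement by Shao and Shi of a proof for $\Delta+2$ colours. One can regard inactivity as $1/\lambda$ private colours at each vertex. The list-colouring condition then reads $K+1/\lambda>\Delta$, which misses the threshold in $\lambda$ by a factor $e$.

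### – Origins of the Method

Two ideas come from those papers. One is to compare the whole system with its colour classes through a Bochner-type inequality [Yan26, BCF+26]. The other is to use a crude spectral gap to prove a variance bound for linear functions, which then improves the gap [BCF+26]. The thinning argument behind this improvement is due to [CFYZ21, CE22], and our entropy step follows [CFYZ22].

For one colour, we use Weitz's recursion [Wei06] with a square-root potential, as in [LLY13, MP21]. The gain from triangles resembles that in [MP21]. Conditioning on the outside of a neighbourhood is the local occupancy method of [DJPR18]. The hardness proof adapts the reductions of [DFJ02, Sly10] to large degree.

The main new ingredient is the weight $\varphi_v=1+1/\pi(\omega_v=0)$. With this weight, the set of inactive vertices is subcritical for the hardcore model almost everywhere, all the way up to the line. This holds even though its degrees can exceed $e/\lambda$.

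### – Notation

- $N(v)$ is the set of neighbours of $v$, and $E(S)$ is the set of edges inside $S\subseteq V$.
- $\|\cdot\|$ is the Euclidean norm for vectors and the $L^2$ norm for functions.
- *Lipschitz* refers to the Hamming distance.
- The constants $c,C,C_0,C_1,\ldots>0$, and those in $O(\cdot)$, depend only on $\eta$, unless stated otherwise.

## 3 Proofs of Main Theorems

### A Mixing

Set
$$B:=2e/\eta,\qquad\delta:=\frac{\eta}{4(2e+B^2)},\qquad t_0:=\frac1{4\Delta},\qquad t_1:=e^\delta\lambda .$$
The hypothesis of Theorem A gives $e/t_1\ge\Delta-K+\eta\Delta/2$. In particular, $t_1\Delta\le B$.

We need a family of models which is closed under conditioning. Fix proper colours on some vertices and delete those vertices. Each remaining vertex $v$ has a list $L_v$ of the colours not used on its deleted neighbours. From now on, $N(v)$ and $d_v:=|N(v)|$ refer to the remaining graph.

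A *site* is a pair $x=(v,k)$ with $k\in L_v$. Two sites *conflict* if they have the same vertex, or the same colour and adjacent vertices. The adjacency matrix $A$ of the conflict graph has row sums less than $2\Delta$.

For $t\le t_1$, a *$t$-instance* is the hardcore model on such a conflict graph, with activities $\lambda_x\in[e^{-2\delta}t,t]$. That is, a conflict-free set $\sigma$ of sites has probability proportional to $\prod_{x\in\sigma}\lambda_x$. We identify $\sigma$ with its indicator vector and with the configuration $\omega$. Each colour missing from $L_v$ accounts for a deleted neighbour, so
$$|L_v|+e/t\ge d_v+\eta\Delta/2. \tag{1}$$

Whatever the state of the other sites, a site is vacant with probability at least $1/(1+t)$. So, the marginals $b_x:=\mathbb P[x\in\sigma]$ satisfy
$$ct\le\lambda_x(1+t)^{-2\Delta}\le b_x\le t. \tag{2}$$

In the dynamics, a site $x$ is added at rate $\lambda_x$ when possible, and removed at rate $1$. Write $-\mathcal L=-\sum_x\mathcal L_x$ for the generator and $P_s:=e^{-s\mathcal L}$. Let $\mathcal L^k$ be the sum of $\mathcal L_x$ over the sites of colour $k$. Let $\nabla_xf(\sigma):=f(\sigma+x)-f(\sigma)$ if $x$ can be added to $\sigma$, and $0$ otherwise. Then
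$$\langle f,\mathcal L_xg\rangle=\lambda_x\mathbb E[\nabla_xf\,\nabla_xg].$$
The Dirichlet form is $\mathcal E(f,g):=\langle f,\mathcal Lg\rangle$.

**Lemma 1 (Basic Estimates).** *Every $t$-instance has the following properties.*

*(a) For every function $f$, $\ \sum_k\|\mathcal L^kf\|^2\le\|\mathcal Lf\|^2+t\,\mathcal E(f,f)$.*

*(b) If $F(\sigma)=\theta\cdot\sigma$, then $|\nabla_xP_sF|\le(e^{stA}|\theta|)_x$ everywhere.*

*(c) If $t\le t_0$, then the spectral gap is at least $1/2$, and $t_{\rm mix}(\varepsilon)\le2\log(2n/\varepsilon)$.*

**Proof.** (a) The difference $\|\mathcal Lf\|^2-\sum_k\|\mathcal L^kf\|^2$ is the sum of $\langle\mathcal L_xf,\mathcal L_yf\rangle$ over ordered pairs of sites of different colours. The operator $\mathcal L_x/(1+\lambda_x)$ is the orthogonal projection $f\mapsto f-\mathbb E[f\mid\sigma\text{ off }x]$.

If $x$ and $y$ also have different vertices, then they do not conflict. The two projections commute, so the term is non-negative. If they have the same vertex $v$, then $\mathcal L_xf\cdot\mathcal L_yf=\lambda_x\lambda_y\nabla_xf\,\nabla_yf$. These products sum to
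$$\textstyle\big(\sum_{x\text{ at }v}\lambda_x\nabla_xf\big)^2-\sum_{x\text{ at }v}\lambda_x^2(\nabla_xf)^2\ge-t\sum_{x\text{ at }v}\lambda_x(\nabla_xf)^2 .$$
Take expectations and sum over $v$.

(b) Run the dynamics from $\sigma$ and $\sigma+x$ with the same clocks. Let $m_y(s)$ be the probability that they disagree at $y$ at time $s$. A disagreement at $y$ disappears at rate at least $1$. One appears at rate at most $t$, and only if a conflicting site disagrees. Hence $m'\le(tA-I)m$, which gives the bound.

(c) If $t\le t_0$, the same inequality shows that the expected Hamming distance contracts at rate $1/2$. This gives the mixing bound. Applying the contraction to the Lipschitz constant of an eigenfunction gives the gap. ∎

The next lemma reduces functional inequalities to statements about single sites. Let $\Phi(z)$ be $z^2$ or $z\log z$, and let $\mathcal E^\Phi(f)$ be $\mathcal E(f,f)$ or $\mathcal E(f,\log f)$, respectively. For $f>0$, write $\bar f:=\mathbb E[f]$ and $f_x:=\mathbb E[f\mid x\in\sigma]$, and set
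$$\operatorname{Ent}^\Phi(f):=\mathbb E[\Phi(f)]-\Phi(\bar f),\qquad J^\Phi(f):=\textstyle\sum_xb_x\big(\Phi(f_x)-\Phi(\bar f)-\Phi'(\bar f)(f_x-\bar f)\big).$$

Let $t\ge t_0$. A *descendant* of a $t$-instance is obtained by conditioning some sites to be occupied, deleting their vertices, and multiplying all activities by some $\rho\in[t_0/t,1]$. It is a $\rho t$-instance.

**Lemma 2 (Thinning).** *Suppose that every descendant of a given $t$-instance satisfies $J^\Phi\le\kappa\operatorname{Ent}^\Phi$, and that those with $\rho=t_0/t$ satisfy $\operatorname{Ent}^\Phi\le2\mathcal E^\Phi$. Then the instance satisfies $\operatorname{Ent}^\Phi\le2(4B)^\kappa\mathcal E^\Phi$.*

**Proof.** Mark each site of $\sigma$ independently with probability $1-\rho$, and let $S_\rho$ be the marked set. Given $S_\rho$, the law of $\sigma\setminus S_\rho$ is a descendant with factor $\rho$. Fix $f$ and let $g(\rho):=\mathbb E[\operatorname{Ent}^\Phi(f\mid S_\rho)]$, which is smooth in $\rho$.

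To pass from $\rho$ to $(1-h)\rho$, mark each unmarked site of $\sigma$ with probability $h$. Condition on $S_\rho$ and let $h\to0$, with the instance and $f$ fixed.

- The set of new marks is $\{x\}$ with probability $hb_x+o(h)$, and the conditional mean of $f$ is then $f_x+o(1)$.
- If there is no new mark, the conditional mean moves by order $h$, which contributes $o(h)$ to the entropy.
- Two or more new marks have probability $o(h)$.

The chain rule for $\operatorname{Ent}^\Phi$ therefore gives $\rho g'(\rho)=\mathbb E[J^\Phi(f\mid S_\rho)]\le\kappa g(\rho)$. Hence $g(1)\le(t/t_0)^\kappa g(t_0/t)$, and $t/t_0\le4B$.

By reversibility, $\mathcal E^\Phi(f)$ is the expectation of a sum of non-negative terms, one for each removal of a site from $\sigma$. The descendant's form keeps only the terms of unmarked sites. So, $g(t_0/t)\le2\mathcal E^\Phi(f)$. ∎

We now introduce the weights. For a $t$-instance, let
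$$q_v:=\mathbb P[\omega_v=0]\ge1/(1+B)\quad\text{and}\quad\varphi_v:=1+1/q_v\in[2,2+B].$$
Let $r:=0$ if condition 1 of Theorem A holds, and $r:=etK$ otherwise. In the latter case, $e/t\ge6\Delta/7$, so $r\le e^2/6$ and $t\Delta/(2e)\le7/12$. Since $19e^2/72<2$, in both cases
$$r\big(1+t\Delta/(2e)\big)\le2. \tag{3}$$

For a set $U$ of vertices, define a weighted degree with a discount for triangles:
$$\Xi_v(U):=\textstyle\sum_{u\in U\cap N(v)}\varphi_u-(tr/e)\,|E(U\cap N(v))| .$$
Call $v$ *good for $U$* if
$$\Xi_v(U)\le(e/t)\varphi_v-\eta\Delta/4 .$$
Let $U_0$ be the set of inactive vertices, and let $U_k:=\{u:\omega_u\in\{0,k\}\}$. The set $U_k$ is determined by the colours other than $k$.

**Lemma 3 (Most Vertices Are Good).** *Let $\gamma\in(0,1)$ and let $\Delta$ be large in terms of $\eta$ and $\gamma$. In a $t$-instance with spectral gap at least $\gamma$,*
$$\mathbb P[v\text{ is not good for }U_k]\le C/(\gamma\Delta)\quad\text{for all }v\text{ and }k.$$

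**Proof.** We start with an inequality for the hardcore model on any graph with ordered vertices. Let it have activities $\lambda_u\le t$, marginals $p_u$ and partition function $Z$.

Compare it with the law which scans the vertices in order, and occupies $u$ with probability $\lambda_u/(1+\lambda_u)$ if no earlier neighbour is occupied. The relative entropy of the hardcore law with respect to this one is non-negative, so
$$\log Z\le\textstyle\sum_u\log(1+\lambda_u)\,\mathbb P[\text{no earlier neighbour of }u\text{ is occupied}].$$
Also, $\lambda_u\mathbb P[\text{no neighbour of }u\text{ is occupied}]=(1+\lambda_u)p_u$. A union bound over later neighbours, together with $e/Z\ge2-\log Z$, gives
$$e/Z\ge2-(1+t)\textstyle\sum_up_u-t\sum_{u<u',\,u\sim u'}p_{u'}. \tag{4}$$

Now fix $v$. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on $\omega_v=0$, and let $q'_u:=\mathbb P'[\omega_u=0]$. For $j\in L_v$, let $a_j$ be the $\mathbb P'$-probability that no neighbour of $v$ has colour $j$. Then
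$$\varphi_v=2+\textstyle\sum_{j\in L_v}\lambda_{(v,j)}a_j\ge2+t\sum_{j\in L_v}a_j-2\delta tK. \tag{5}$$

Condition on all sites except those of colour $j$ in $N(v)$. What remains is a hardcore model on a subset of $N(v)$, which is empty with probability $1/Z$. If $u$ belongs to this subset and an adjacent $u'$ has colour $j$, then $u$ is inactive. Averaging (4) thus gives
$$ea_j\ge2-(1+t)\textstyle\sum_u\mathbb P'[\omega_u=j]-t\sum_{u<u',\,u\sim u'}\mathbb P'[\omega_u=0,\ \omega_{u'}=j].$$
Here and below, $u$ and $u'$ range over $N(v)$.

Sum over $j\in L_v$, using $\mathbb P'[\omega_u=0,\ \omega_{u'}\ne0]\le tK\,\mathbb P'[\omega_u=\omega_{u'}=0]$. Combining the result with (5) and (1) gives
$$(e/t)\varphi_v\ge\textstyle\sum_u(1+q'_u)-t^2K\,\mathbb E'|E(U_0\cap N(v))|+\eta\Delta-2e\delta\Delta-B .$$
On the other hand,
$$\mathbb E'[\Xi_v(U_0)]=\textstyle\sum_u(q'_u/q_u+q'_u)-(tr/e)\,\mathbb E'|E(U_0\cap N(v))| .$$
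If $r=etK$, the two edge terms are equal. If $r=0$, the first is at most $B^2\delta\Delta$. By the choice of $\delta$,
$$\mathbb E'[\Xi_v(U_0)]\le(e/t)\varphi_v-\tfrac34\eta\Delta+B+\textstyle\sum_u(q'_u/q_u-1). \tag{6}$$

Let $f$ be either $\Xi_v(U_0)$ or $\sum_u\mathbf 1\{u\in U_0\}/q_u$. It depends on at most $\Delta K$ sites, and changes by at most $C$ when one is added. So, $\mathcal E(f,f)\le C\Delta$ and $\operatorname{Var}f\le C\Delta/\gamma$. By Cauchy–Schwarz,
$$|\mathbb E'[f]-\mathbb E[f]|\le\sqrt{\operatorname{Var}(f)/q_v}\le C\sqrt{\Delta/\gamma}.$$
The second choice of $f$ bounds the last sum in (6). The first then gives, for large $\Delta$,
$$\mathbb E[\Xi_v(U_0)]\le(e/t)\varphi_v-\eta\Delta/2 .$$

Finally, $\Xi_v(U_k)-\Xi_v(U_0)$ is at most $2+B$ times the number of neighbours of $v$ with colour $k$. That number has mean at most $B$. Chebyshev's and Markov's inequalities complete the proof. ∎

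**Lemma 4 (One Colour on Good Vertices).** *Let $t\in[t_0,t_1]$, and let $W\subseteq U$ consist of vertices which are good for $U$. Let $\mu_W$ be a hardcore model on $G[W]$ with activities at most $t$. Then, for $F(\sigma)=\sum_u\theta_u\sigma_u$,*
$$\operatorname{Var}_{\mu_W}F\le C_1t\|\theta\|^2\quad\text{and}\quad\textstyle\sum_v\big(\mu_{W\setminus N(v)}(F)-\mu_W(F)\big)^2\le C_2\|\theta\|^2,$$
*where the sum is over all vertices.*

**Proof.** For $v\in W$, let $p(W,v)$ be its occupation probability. Let $D(W,v)$ be the Wasserstein distance, for the Hamming metric, between $\mu_W(\cdot\mid v\in\sigma)$ and $\mu_W(\cdot\mid v\notin\sigma)$. Put
$$Y(W,v):=p(W,v)D(W,v)^2/t\quad\text{and}\quad R(W,v):=(U\cap N(v))\setminus W .$$
Choose $M=M(\eta)$ with $M\eta/(16e)\ge1+2\sqrt{M(2+B)}$. Keeping $U$ fixed, we prove by induction on $|W|$ that
$$Y(W,v)\le M\big(\varphi_v-(tr/e)|R(W,v)|\big). \tag{7}$$

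List the neighbours of $v$ in $W$ as $u_1,\dots,u_m$, and let $W_i:=W\setminus\{v,u_1,\dots,u_{i-1}\}$. Write $p,D,Y,R$ for the quantities at $(W,v)$, and add a subscript $i$ for those at $(W_i,u_i)$.

Away from $v$, the two conditional laws are $\mu_{W_{m+1}}$ and $\mu_{W_1}$. The laws $\mu_{W_i}$ and $\mu_{W_{i+1}}$ are at distance at most $p_iD_i$. With $z:=\sum_ip_i$, we obtain
$$D\le1+\textstyle\sum_ip_iD_i\quad\text{and}\quad p\le t\prod_i(1-p_i)\le te^{-z}.$$
Cauchy–Schwarz and $ze^{-z}\le1/e$ give
$$\sqrt Y\le1+\sqrt S\quad\text{where}\quad S:=(t/e)\textstyle\sum_iY_i .$$

The set $R_i$ contains every neighbour of $u_i$ in $R\cup\{u_1,\dots,u_{i-1}\}$. So, $\sum_i|R_i|\ge|E(U\cap N(v))|-|E(R)|$. By the inductive hypothesis,
$$\textstyle\frac1M\sum_iY_i\le\Xi_v(U)-\sum_{u\in R}\varphi_u+(tr/e)|E(R)|\le\Xi_v(U)-r|R| .$$
The last step uses $\varphi_u\ge2$, $|E(R)|\le\Delta|R|/2$ and (3). This also holds when $m=0$. Since $v$ is good and $t\Delta\ge1/4$,
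$$S\le M\big(\varphi_v-(tr/e)|R|-\eta/(16e)\big).$$
In particular, $S\le M(2+B)$. Now $Y\le S+1+2\sqrt S$ and the choice of $M$ prove (7).

It follows that $pD=\sqrt{ptY}\le C_1t$. Hence, for every $1$-Lipschitz $f$ and every $u\in W$,
$$|\operatorname{Cov}_{\mu_W}(\sigma_u,f)|\le C_1t\quad\text{and}\quad|\mu_W(f)-\mu_{W\setminus\{u\}}(f)|\le C_1t. \tag{8}$$
Taking $f=\sum_w\pm\sigma_w$ bounds the absolute row sums of the covariance matrix by $C_1t$. This proves the first claim.

For the second, let $I_v$ be the indicator that no neighbour of $v$ is occupied. Then $\mu_W(I_v)\ge e^{-B}$, and for every $f$,
$$\operatorname{Cov}_{\mu_W}(I_v,f)=\mu_W(I_v)\big(\mu_{W\setminus N(v)}(f)-\mu_W(f)\big).$$
Consider the matrix with entries $\operatorname{Cov}_{\mu_W}(I_v,\sigma_u)$. Its absolute row sums are at most $\Delta C_1t$, by applying the second part of (8) once for each neighbour of $v$. Its absolute column sums obey the same bound, by the first part of (8), because $\sum_v\pm I_v$ is $\Delta$-Lipschitz. So, its operator norm is at most $BC_1$. The second claim follows with $C_2:=(e^BBC_1)^2$. ∎

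We now combine the colours. It is essential that the constant $C_0$ below does not depend on $\gamma$.

**Proposition 5 (Linear Functions).** *There is a constant $C_0=C_0(\eta)$ with the following property. Let $\gamma\in(0,1)$, let $\Delta$ be large in terms of $\eta$ and $\gamma$, and let $t\in[t_0,t_1]$. Every $t$-instance with spectral gap at least $\gamma$ satisfies*
$$\operatorname{Var}(\theta\cdot\sigma)\le C_0t\|\theta\|^2\quad\text{for all }\theta.$$

**Proof.** Let $F:=\theta\cdot\sigma-\mathbb E[\theta\cdot\sigma]$ and $h:=\int_0^{1/\gamma}P_sF\,ds$. Then $\mathcal Lh=F-P_{1/\gamma}F$. The spectral theorem gives
$$\langle F,\mathcal Lh\rangle\ge\tfrac12\|F\|^2,\qquad\|\mathcal Lh\|\le\|F\|,\qquad\mathcal E(h,h)\le\|F\|^2/\gamma .$$
For large $\Delta$, we have $t\le\gamma$, so Lemma 1(a) gives $\sum_k\|\mathcal L^kh\|^2\le2\|F\|^2$. By Lemma 1(b), $|\nabla_xh|\le g_x$ for a deterministic vector $g$ with $\|g\|\le\gamma^{-1}e^{2B/\gamma}\|\theta\|$.

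Call a site $(v,k)$ *bad* if $v$ is not good for $U_k$. This does not depend on the sites of colour $k$. Let $F_k$ be the conditional expectation of $F$, given all sites of other colours and all bad sites of colour $k$.

Under this conditioning, the remaining sites form a hardcore model $\mu_W$. Here, $W$ consists of the good vertices of $U_k$ which have $k$ in their list and no bad neighbour of colour $k$. So, Lemma 4 applies with $U=U_k$.

Decompose
$$\langle F,\mathcal Lh\rangle=\textstyle\sum_k\langle F-F_k,\mathcal L^kh\rangle+\sum_k\langle F_k,\mathcal L^kh\rangle. \tag{9}$$
The first claim of Lemma 4 gives $\sum_k\|F-F_k\|^2\le C_1t\|\theta\|^2$. So, the first sum in (9) is at most
$$\big(C_1t\|\theta\|^2\cdot2\|F\|^2\big)^{1/2}\le\tfrac14\|F\|^2+2C_1t\|\theta\|^2 .$$

The second sum equals $\sum_{x=(v,k)}\lambda_x\mathbb E[\nabla_xF_k\,\nabla_xh]$. If $x$ is not bad, then adding it does not change the conditioning, so $\nabla_xF_k=0$. If $x$ is bad, then adding it contributes $\theta_x$ to $F$ and replaces $W$ by $W\setminus N(v)$. The second claim of Lemma 4 thus gives, in every configuration,
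$$\textstyle\sum_{x=(v,k)}(\nabla_xF_k)^2\le2(1+C_2)\|\theta\|^2 .$$
By Cauchy–Schwarz and Lemma 3, the second sum in (9) is at most
$$Ct\|\theta\|\big(\textstyle\sum_xg_x^2\,\mathbb P[x\text{ is bad}]\big)^{1/2}\le C\gamma^{-3/2}e^{2B/\gamma}\Delta^{-1/2}\,t\|\theta\|^2 .$$
For large $\Delta$, this is at most $t\|\theta\|^2$. Hence $\|F\|^2\le(8C_1+4)t\|\theta\|^2$. ∎

We use one published inequality, due to Dai Pra and Posta [DP13]. Consider the hardcore model with uniform activity $t$ on a graph of maximum degree $D$, with additions at rate $t$ and removals at rate $1$. If $tD<1$, then, for $\Phi(z)=z\log z$,
$$(1-tD)\operatorname{Ent}^\Phi(f)\le\mathcal E(f,\log f)\quad\text{for all}\quad f>0. \tag{10}$$

**Proof of Theorem A.** Lemma 1(c) covers $\lambda\le t_0$, so assume that $\lambda>t_0$.

*Spectral gap.* Take $\Phi(z)=z^2$, so that $J^\Phi(f)=\sum_x\operatorname{Cov}(f,\sigma_x)^2/b_x$. By duality, the conclusion of Proposition 5 gives $\sum_x\operatorname{Cov}(f,\sigma_x)^2\le C_0t\operatorname{Var}f$. By (2), it therefore implies $J^\Phi\le\kappa\operatorname{Ent}^\Phi$, for some $\kappa=\kappa(\eta)$.

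Set $\gamma:=\tfrac14(4B)^{-\kappa}$, and choose $\Delta_0$ so that Proposition 5 holds with this $\gamma$. Let $\Gamma(t)$ be the smallest spectral gap of a $t$-instance derived from $G$ which has at least one site. There are finitely many conflict graphs, and the ratios $\lambda_x/t$ range over a compact set. So, $\Gamma$ is continuous. Also, $\Gamma(t_0)\ge1/2$.

Suppose that $\Gamma\ge\gamma$ on $[t_0,t]$. Then Proposition 5 applies to every descendant of every $t$-instance. Lemmas 1(c) and 2 give $\Gamma(t)\ge2\gamma$. By continuity, $\Gamma\ge2\gamma$ on all of $[t_0,t_1]$. This proves the bound on the gap. It also shows that the conclusion of Proposition 5 holds for every $t$-instance with $t\in[t_0,t_1]$.

*Mixing time.* Now take $\Phi(z)=z\log z$, and an instance with uniform activity $t\in[t_0,\lambda]$. Let $f>0$ have mean $1$. Write $\hat b_x:=\mathbb E[f\sigma_x]$ and $\psi(z):=z\log z-z+1$, so that $J^\Phi(f)=\sum_xb_x\psi(\hat b_x/b_x)$. We apply the variational inequality
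$$\operatorname{Ent}^\Phi(f)\ge\theta\cdot\hat b-\log\mathbb E[e^{\theta\cdot\sigma}]$$
in two ways.

If $\max_x|\theta_x|\le\delta$, then tilting by $e^{s\theta\cdot\sigma}$ gives an $e^\delta t$-instance for each $s\in[0,1]$. Taylor's theorem and Proposition 5 give $\log\mathbb E[e^{\theta\cdot\sigma}]\le\theta\cdot b+C_0t\|\theta\|^2$. Optimising each coordinate,
$$\operatorname{Ent}^\Phi(f)\ge c\textstyle\sum_x\min\{(\hat b_x-b_x)^2/t,\ |\hat b_x-b_x|\}. \tag{11}$$

If $\theta\ge0$, then $\mathbb P[S\subseteq\sigma]\le t^{|S|}$ gives $\log\mathbb E[e^{\theta\cdot\sigma}]\le t\sum_x(e^{\theta_x}-1)$. Optimising again,
$$\operatorname{Ent}^\Phi(f)\ge\textstyle\sum_{x:\,\hat b_x\ge t}t\,\psi(\hat b_x/t). \tag{12}$$

When $\hat b_x\le2t$, we use $b_x\psi(\hat b_x/b_x)\le(\hat b_x-b_x)^2/b_x$. By (2), this is at most a constant times the corresponding term of (11). When $\hat b_x>2t$, the minimum in (11) is $\hat b_x-b_x$, and (2) gives
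$$b_x\psi(\hat b_x/b_x)\le t\psi(\hat b_x/t)+\hat b_x\log(t/b_x)\le t\psi(\hat b_x/t)+C(\hat b_x-b_x).$$
Hence $J^\Phi\le C\operatorname{Ent}^\Phi$.

Lemma 2 and (10) now give $\operatorname{Ent}^\Phi(f)\le C\mathcal E(f,\log f)$ for $\pi$. So, relative entropy decays along the dynamics at rate $1/C$. Initially, it is at most $n\log((1+K\lambda)/\lambda)\le n\log(4(1+B)\Delta)$. Pinsker's inequality completes the proof. ∎

### B Hardness

We reduce from the maximum cut problem on cubic graphs, which is APX-hard [AK00]. Thus, for some $\zeta>0$, it is NP-hard to compute $\operatorname{maxcut}(H)$ to within $\zeta m$ for cubic graphs $H$ on $m$ vertices.

**Proof of Theorem B.** Put $d:=\lceil(1-\eta/2)\Delta\rceil$, $\ell:=\lambda d$ and $\alpha:=K/d$. The hypotheses give
$$\alpha+e/\ell\le1-\eta/2\quad\text{and}\quad e\le\ell\le e/\eta. \tag{13}$$

*Two phases.* For $w>0$, define
$$y_-:=\frac w{e^w-1},\qquad y_+:=y_-+w,\qquad a:=y_+e^{y_-}=y_-e^{y_+}.$$
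Then $y_+y_-=(w/2)^2/\sinh^2(w/2)<1$ and $(\log a)'=(1-y_+y_-)/w>0$. So, $a$ increases from $e$ to $\infty$ as $w$ does from $0$ to $\infty$. Also, $y_\pm\to1$ as $w\to0$.

By (13) and continuity, we can choose $w$ such that
$$a=\ell(1-s^*)\quad\text{where}\quad s^*:=\alpha(y_++y_-)/2 .$$
This $w$ lies in a compact subset of $(0,\infty)$ depending only on $\eta$. Moreover, $1-s^*=a/\ell\ge\eta$.

Consider, on $[0,\infty)^2$, the function
$$\phi(y,y'):=y\log(ea/y)+y'\log(ea/y')-yy' .$$
Its maxima are interior, and its critical points solve $y=ae^{-y'}$ and $y'=ae^{-y}$. The symmetric solution has $y>1$, so it is a saddle. An asymmetric solution has $\log(y/y')=y-y'$, so it is $(y_+,y_-)$ or $(y_-,y_+)$. These two *phases* are therefore the only maximisers. They are non-degenerate because $y_+y_-<1$.

*The random graph.* Let $H$ be a cubic graph on $m$ vertices, and let $\epsilon=\epsilon(\eta)>0$ be a small rational. The *types* are the pairs $\tau=(i,\pm)$ with $i\in V(H)$. Define a symmetric stochastic matrix $P$ on types as follows.

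- Put weight $1-\epsilon$ between $(i,+)$ and $(i,-)$.
- For each edge $ij$ of $H$, put weight $\epsilon/3$ between $(i,+)$ and $(j,+)$, and between $(i,-)$ and $(j,-)$.

Take $N:=m$ vertices of each type. Join vertices of types $\tau$ and $\tau'$ independently with probability $dP_{\tau\tau'}/N$. Call the resulting graph $G_0$. All $o(\cdot)$ terms below refer to $m\to\infty$.

Describe a configuration by the numbers $Ny_{\tau,k}/d$ of vertices of type $\tau$ and colour $k$. Let $s_\tau:=\sum_ky_{\tau,k}/d$ and $g(s):=-(1-s)\log(1-s)-s$. Define
$$\mathcal F(y):=\frac1d\sum_k\Big(\sum_\tau y_{\tau,k}\log\frac{e\ell}{y_{\tau,k}}-\frac12y_k^{\mathsf T}Py_k\Big)+\sum_\tau g(s_\tau).$$

*Upper bound on $Z_{G_0}$.* Bound multinomial coefficients by the exponential of the entropy, and use $1-p\le e^{-p}$ for each absent edge. The expected total weight of proper configurations described by $y$ is then at most $e^{N\mathcal F(y)}$. There are at most $(N+1)^{2mK}$ descriptions. By Markov's inequality, with probability $1-o(1)$,
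$$N^{-1}\log Z_{G_0}\le\max\mathcal F+o(m). \tag{14}$$

*Lower bound on $Z_{G_0}$.* Fix $y$ with all entries in $\{y_-,y_+\}$ and all $s_\tau\le1-\eta/2$. Go through the colours in order and, for each colour, through the types in order. At step $(k,\tau)$, call a vertex of type $\tau$ *eligible* if it is uncoloured and has no neighbour of colour $k$. Give colour $k$ to a uniformly random set of $\lfloor Ny_{\tau,k}/d\rfloor$ eligible vertices.

This procedure examines each pair of vertices at most once. So, given the past, the number of eligible vertices is Binomial. With probability $1-o(1)$, at every step it is at least a deterministic number
$$M_{\tau,k}=N\Big(1-\frac1d\sum_{j<k}y_{\tau,j}\Big)\exp\Big(-\sum_{\tau'<\tau}P_{\tau\tau'}y_{\tau',k}\Big)-o(N).$$

Hence, with probability $1-o(1)$, the graph $G_0$ is such that this event has conditional probability at least $1/2$. Each outcome in the event has conditional probability at most the reciprocal of
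$$\prod_{\tau,k}\binom{M_{\tau,k}}{\lfloor Ny_{\tau,k}/d\rfloor}.$$
So, the number of proper configurations with these counts is at least half of this product.

Use $\binom Mj\ge(M-j)^j/j!$ and Stirling's formula. Since $g'(s)=\log(1-s)$ is decreasing,
$$\textstyle\frac1d\sum_ky_{\tau,k}\log\big(1-\frac1d\sum_{j<k}y_{\tau,j}\big)\ge g(s_\tau).$$
Also, $P$ has zero diagonal, so $\sum_{\tau'<\tau}P_{\tau\tau'}y_{\tau,k}y_{\tau',k}=\frac12y_k^{\mathsf T}Py_k$. Including the weight $\lambda$ of each active vertex, we obtain
$$N^{-1}\log Z_{G_0}\ge\mathcal F(y)-O(Km/d^2)-o(m). \tag{15}$$

*The maximum of $\mathcal F$.* The concave function $g$ lies below its tangent at $s^*$, whose slope is $\log(a/\ell)$. So,
$$\mathcal F(y)\le\frac1d\sum_k\Psi(y_k)+2m\big(g(s^*)-s^*g'(s^*)\big), \tag{16}$$
where $\Psi(z):=\sum_\tau z_\tau\log(ea/z_\tau)-\frac12z^{\mathsf T}Pz$. Explicitly,
$$\Psi(z)=\sum_i\big(\phi(z_{i+},z_{i-})+\epsilon z_{i+}z_{i-}\big)-\frac\epsilon3\sum_{ij\in E(H)}(z_{i+}z_{j+}+z_{i-}z_{j-}).$$

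A cut $\xi$ of $H$ assigns one of the two phases to each $i$, giving a vector $z^\xi$. Since $(y_+-y_-)^2=w^2$,
$$\Psi(z^\xi)=m\Psi_0+\tfrac13\epsilon w^2\operatorname{cut}(\xi),$$
where $\Psi_0$ does not depend on $H$ or $\xi$.

The function $\Psi$ is decreasing in any coordinate which exceeds $a$, so its maximum has all coordinates in $[0,a]$. Suppose that the pair $(z_{i+},z_{i-})\in[0,a]^2$ is at distance $h_i$ from the nearest phase. Compared with that phase, it loses at least $ch_i^2$ in $\phi$. The terms containing $\epsilon$ gain at most $C\epsilon\sum_ih_i$ in total. Therefore,
$$\max\Psi\le m\Psi_0+\tfrac13\epsilon w^2\operatorname{maxcut}(H)+O(\epsilon^2m).$$

Conversely, let $\xi$ be a maximum cut. Give $\lceil K/2\rceil$ colours the vector $z^\xi$, and the others the vector $z^{-\xi}$. Then $|s_\tau-s^*|\le w/(2d)$ for all $\tau$. So, (16) is an equality up to $O(m/d^2)$, and (15) applies for large $\Delta$.

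Together with (14), this shows that, with probability $1-o(1)$,
$$\frac d{KN}\log Z_{G_0}=m\Psi_1+\tfrac13\epsilon w^2\operatorname{maxcut}(H)+O(\epsilon^2m+m/d)+o(m), \tag{17}$$
where $\Psi_1$ does not depend on $H$.

*Conclusion.* Delete from $G_0$ every vertex which has degree above $\Delta$ or lies in a triangle. Call the result $G$. Each vertex has expected degree $d$, so its degree exceeds $\Delta$ with probability at most $e^{-c\Delta}$. The expected number of triangles is $O(md^3)=o(mN)$.

With probability at least $0.9$, we therefore delete at most $mN/d$ vertices. Each deletion changes $\log Z$ by at most $\log(1+K\lambda)\le K\ell/d$. So, (17) also holds for $G$.

Choose $\epsilon$ small, and then $\Delta_0$ large, so that the error in (17) is below $\epsilon w^2\zeta m/12$ for large $m$. The graph $G$ has at most $2mN$ vertices. For small enough $c$, depending on $\Delta$, an approximation of $Z_G$ within a factor $e^{c|V(G)|}$ then determines $\operatorname{maxcut}(H)$ to within $\zeta m$. The constants $w$ and $\Psi_1$ are needed only to fixed precision. This gives $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. ∎

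**Proof of Corollary B.** We have $K+e/\lambda-\Delta=(e/\beta-1)(\Delta-K)$. So, for a suitable $\eta=\eta(\alpha,\beta)$, Theorem B applies when $\beta>e$, and Theorem A applies when $\beta<e$.

The hypotheses of Theorem A are preserved by deleting vertices. Moreover, $Z_{G-v}/Z_G=\pi(\omega_v=0)\ge1/(1+B)$. Estimating $n$ such ratios by running the dynamics gives an FPRAS. ∎

### C Queues

**Proof of Theorem C.** Fix $v\in V$. Let $\chi:=\mathbf 1\{\omega_v\ne0\}$, and let $D:=\chi\mathbf 1\{Q_v>0\}$ be the departure rate from its queue. Let $h$ be the mean-zero solution of $\mathcal Lh=\chi-s_v$. The spectral gap in Theorem A gives $\|h\|\le C\sqrt{s_v}$.

Consider the function $V_v:=\frac12Q_v^2-Q_vh(\omega)$, which is bounded below. Its drift under the joint chain is
$$Q_v(\nu_v-\chi)+\tfrac12(\nu_v+D)+Q_v(\chi-s_v)-h(\nu_v-D).$$
The terms containing $Q_v\chi$ cancel, leaving
$$-(s_v-\nu_v)Q_v+\tfrac12(\nu_v+D)+h(D-\nu_v).$$
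The last two terms are bounded. So, the drift of $\sum_vV_v$ is at most $-1$ outside a finite set. The Foster–Lyapunov criterion gives positive recurrence [MT93].

Integrate the drift of $V_v$ over a long time interval, and use that $V_v$ is bounded below. This gives, in equilibrium,
$$(s_v-\nu_v)\mathbb E[Q_v]\le\mathbb E\big[\tfrac12(\nu_v+D)+h(D-\nu_v)\big].$$
Departures balance arrivals, so $\mathbb E[D]=\nu_v$. Also, $\mathbb E[h]=0$ and $D^2=D$. The right-hand side is therefore
$$\nu_v+\mathbb E[hD]\le\nu_v+\|h\|\sqrt{\nu_v}\le Cs_v .\qquad∎$$
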